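# A Constant-Factor Approximation for Information-Maximizing Sensing of Gaussian Mixtures in Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the sensing matrix with the largest mutual information is a non-convex problem. We show that its value is within a universal constant factor of the value of a concave program. This holds for every signal distribution with finite second moment, every nonsingular Gaussian noise covariance, any number of measurements, and total or per-measurement power limits. For Gaussian mixture model (GMM) signals we obtain a randomized algorithm that runs in polynomial time with real arithmetic. In expectation it attains a constant fraction of the information of the best fixed matrix, up to an inverse-polynomial additive error. For fixed $\delta>0$, it attains a $1-\delta$ fraction, up to $\delta$ nats, using $\mathrm{poly}(1/\delta)$ times the power and no extra measurements. Without extra power, no ratio above $2/\pi$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The constants are large and have not been optimized.

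## I. Introduction

Compressive imaging, sensor networks and multi-antenna transmission raise the same design question. Given the distribution of a signal and limited power, which linear measurements reveal the most about it?

Mutual information has been used to answer this question in several settings. Chang, Weiss and Freeman [1] compare random and principal-component projections under this criterion. Payaró and Palomar [2] determine the left singular vectors of an optimal matrix under a total power limit, and give evidence that the right singular vectors are hard to find. Carson et al. [3] derive optimality conditions for general signals in colored noise. They apply a gradient method, noting that it may stop at a local maximum.

On the sequential side, Liu, Chong and Scharf [4] give conditions under which greedy design is optimal for Gaussian signals. Braun, Pokutta and Xie [5] introduce *Info-Greedy Sensing*, in which every measurement maximizes the conditional mutual information. They point out that even one such step is non-convex. They use a gradient method or a heuristic for GMM signals, and a mode-matching rule for colored noise. To our knowledge, no constant-factor guarantee was known for general GMM signals, even for one measurement in white noise.

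In this work we give such a guarantee for the design of the whole matrix. In particular, (1) we construct a concave relaxation that is tight up to a universal constant for every signal distribution with finite second moment; (2) for GMM signals we solve and round it in polynomial time, with losses that do not depend on the dimension, the number of components or the noise covariance; (3) we show that a constant loss is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that exact Info-Greedy Sensing has no constant ratio in colored noise. The benchmark is the best fixed matrix. For Gaussian signals this equals the best adaptive policy.

We use the pairwise bounds on mutual information of Haussler and Opper [6], Nesterov's sign rounding [7], and restricted invertibility [8]. Gaussian rounding of logarithms of quadratic forms appears in Barvinok [9]. The minimization over noise levels in our relaxation resembles the replica formula for i.i.d. signals [10], but it is performed separately for each signal value.

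Section II states the problem and the main theorem. Section III builds the relaxation, and Section IV rounds it under colored noise. Section V treats GMM signals and Info-Greedy Sensing, and Section VI gives two negative results. The proofs are in the Appendix.

Logarithms are natural. We write $\|v\|_M^2=v^\top Mv$, and $\operatorname{diag}K$ for the vector of diagonal entries of $K$. Throughout, $x'$ is an independent copy of the signal $x$, and $g$ is an independent standard Gaussian vector.

## II. Formulation

Let $x\in\mathbb R^n$ have finite second moment. We observe
$$y=Ax+w,\qquad A\in\mathbb R^{m\times n},\qquad w\sim\mathcal N(0,\Sigma_w),\quad \Sigma_w\succ0,$$
with $w$ independent of $x$. Let $\mathcal P\subset\mathbb R_+^m$ be a bounded polytope given by upper bounds on linear forms with nonnegative coefficients. We call $A$ *feasible* if its vector of measurement powers $\operatorname{diag}(AA^\top)$ lies in $\mathcal P$. This covers total and per-measurement limits. Put
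$$I(A)=\mathbb I[x;Ax+w],\qquad \mathrm{OPT}=\sup_{A\text{ feasible}}I(A).$$

A GMM signal has distribution $\sum_{c=1}^C\pi_c\,\mathcal N(\mu_c,\Sigma_c)$. Singular covariances are allowed, so finitely supported distributions are included. An instance has *size* at most $\Lambda$ if:

- $n$, $m$, $C$ and the number of constraints are at most $\Lambda$;
- the entries of $\mu_c,\Sigma_c,\Sigma_w,\Sigma_w^{-1}$ have magnitude at most $2^\Lambda$;
- $[0,2^{-\Lambda}]^m\subseteq\mathcal P\subseteq[0,2^\Lambda]^m$.

Our algorithm treats real arithmetic, elementary functions, symmetric eigendecomposition and Gaussian sampling as exact operations.

**Theorem II.1 (Approximation for GMM signals).** *Fix $\delta\in(0,1]$. There are an integer $\kappa=O(\delta^{-20})$ and a randomized algorithm with the following property. Given a GMM instance of size $\Lambda$ and $\eta\in(0,1)$, it runs in expected time polynomial in $\Lambda$ and $1/\eta$, and returns a feasible $A$ with*

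1. $\mathbb E\,I(A)\ge \mathrm{OPT}/(25000\kappa)-\eta$;
2. $\mathbb E\,I(\sqrt\kappa A)\ge(1-\delta)\,\mathrm{OPT}-\delta$;
3. $\mathbb E\,I(A)\ge(1-\delta)\,\mathrm{OPT}-\delta-\frac m2\ln\kappa$.

The degree of the polynomial depends on $\delta$. Part 1 with $\delta=1$ gives a universal approximation ratio. Part 2 recovers almost all of the information with $O(\log(2/\delta))$ extra decibels. Part 3 does so without extra power when $\mathrm{OPT}/m$ is large.

## III. Arbitrary Signal Distributions

For $M\succeq0$ let $\mathcal I(M)=\mathbb I[x;M^{1/2}x+g]$, so that $I(A)=\mathcal I(A^\top\Sigma_w^{-1}A)$. The attainable matrices $M$ have restricted rank and spectrum, and form a non-convex set. We split the spectrum into blocks and move the rank restrictions into the objective.

### A. The relaxation

Fix $\varepsilon\in(0,1/10]$ and let $d(i)=\lfloor(1+\varepsilon)i\rfloor$. Set $n_0=0$ and $n_j=\min\{m,d(n_{j-1}+1)\}$, stopping at $n_J=m$. Block $j$ consists of the $m_j=n_j-n_{j-1}$ indices in $(n_{j-1},n_j]$. For $j<J$ we have $n_j+1\ge(1+\varepsilon)^j$ and $m_j\ge\varepsilon(1+\varepsilon)^{j-1}$. Hence
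$$J\le1+\frac{\ln m}{\ln(1+\varepsilon)},\qquad \sum_{j=1}^J\frac1{m_j}\le\frac2{\varepsilon^2}.\tag{1}$$

Let $M_1,\dots,M_J\succeq0$ be $n\times n$ matrices with sum $M$, and let $b=2\ln(4/\varepsilon^4)$. For $\theta\in\{0,1,2,\dots\}^J$ put
$$M(\theta)=\sum_je^{-\theta_j}M_j,\qquad |\theta|=\sum_{j:\theta_j>0}\frac{m_j}2(\theta_j+b).$$
Define
$$\varphi_x(M)=-\ln\mathbb E_{x'}e^{-\|x-x'\|_M^2/2},\qquad D_x=\min_\theta\big\{\varphi_x(M(\theta))+|\theta|\big\}.$$
The function $\varphi_x$ measures how well $M$ separates $x$ from other signals. The minimum reflects the fact that $m_j$ measurements gain at most $m_j\theta_j/2$ nats when their noise variance falls by a factor $e^{\theta_j}$.

When most of the information comes from rare signals, a correction is needed. Let
$$T_L(M)=\mathbb E\min\{\|x-x'\|_M^2,L\},\qquad R(M)=\inf_{L\ge1}\{e^{-L}+T_L(M)\}.$$
Our objective is
$$F(M_1,\dots,M_J)=\mathbb E D_x+\min\{\varepsilon,2R(M)\}.$$
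Both $\varphi_x$ and $T_L$ are nonnegative, nondecreasing and concave in $M$. Since infima preserve concavity, $F$ is concave.

Let $B=\Sigma_w^{-1/2}$. For an $m\times m$ matrix $K\succeq0$, let $\lambda_1(K)\ge\dots\ge\lambda_m(K)$ denote the eigenvalues of $BKB$. The relaxation is
$$\begin{aligned}\text{maximize}\quad&F(M_1,\dots,M_J)\\ \text{subject to}\quad&M_j\succeq0,\quad K\succeq0,\quad\operatorname{diag}K\in\mathcal P,\\ &\sum_{l>j}\operatorname{tr}M_l\le\sum_{i>n_j}\lambda_i(K),\qquad0\le j<J.\end{aligned}\tag{2}$$
A sum of smallest eigenvalues is concave, so the feasible set is convex. Let $F^*$ be the value of (2).

**Lemma III.1 (Upper bound).** $\mathrm{OPT}\le(1+\varepsilon)F^*$.

### B. Gaussian rounding

A solution of (2) may have large rank. Put $\kappa_0=4e^{2b+2}$ and $\kappa_1=\kappa_0/\varepsilon^2$. Draw an $m\times n$ matrix $Z$ with independent rows, where the rows of its $j$th block $Z_j$ have law $\mathcal N(0,\kappa_0M_j/m_j)$. Let $\mathcal E$ be the event that $\|Z_j\|_F^2\le\kappa_1\operatorname{tr}M_j$ for all $j$.

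**Lemma III.2 (Rounding to $m$ measurements).** *We have $\mathbb P[\mathcal E]\ge1-\varepsilon/2$ and*
$$\mathbb E\big[\mathcal I(Z^\top Z)\mid\mathcal E\big]\ge\max\{(1-\varepsilon)F-3\varepsilon,\ F/12000\}.$$

## IV. Colored Noise

The matrix $Z$ is designed for white noise. We must reproduce its spectrum through the actual noise while respecting every power limit. The next lemma gathers small eigenvalues into large ones without raising any diagonal entry.

**Lemma IV.1 (Spectral rounding).** *Let $K\succeq0$ and $s_1\ge\dots\ge s_m\ge0$, with $s_i=0$ for $i>m$. Suppose that $\sum_{l>i}s_l\le\sum_{l>i}\lambda_l(K)$ for all $i\ge0$. Then one can find, in expected polynomial time, $K'\succeq0$ with*
$$\operatorname{diag}K'\le\operatorname{diag}K,\qquad\lambda_k(K')\ge\frac{\varepsilon^2}{240}\,s_{d(k)}\quad(1\le k\le m).$$

Put $\kappa=\lceil240\kappa_1/\varepsilon^2\rceil=O(\varepsilon^{-20})$ and $q=(1+\varepsilon)^2$.

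**Algorithm 1: Rounding the relaxation**

*Input:* a feasible point $(M_1,\dots,M_J,K)$ of (2).

1. Sample $Z$ until $\mathcal E$ holds.
2. Diagonalize $Z^\top Z=\sum_iz_iv_iv_i^\top$, with $z_1\ge z_2\ge\cdots$ and $z_i=0$ beyond the rank.
3. Apply Lemma IV.1 to $K$ and $s_i=z_{d(i)}/\kappa_1$, obtaining $K'$.
4. Factor $K'=WW^\top$ so that $W^\top\Sigma_w^{-1}W$ is diagonal with entries $\lambda_k(K')$.
5. Draw $U$ uniformly from $[0,q)$ and set $i_k=\lfloor qk+U\rfloor$. Let row $k$ of $V\in\mathbb R^{m\times n}$ be $v_{i_k}^\top$ if $z_{i_k}>0$, and zero otherwise.
6. Return $A=WV$.

**Theorem IV.2 (Tightness of the relaxation).** *For every signal with finite second moment, Algorithm 1 returns a feasible $A$ with*
$$\mathbb E\,I(\sqrt\kappa A)\ge\max\{(1-5\varepsilon)F-3\varepsilon,\ F/20000\}.$$
*Consequently $F^*/(20000\kappa)\le\mathrm{OPT}\le(1+\varepsilon)F^*$.*

## V. Gaussian Mixture Models

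For GMM signals $\varphi_x$ has a closed form, and polynomially many vectors $\theta$ suffice to approximate $D_x$.

**Lemma V.1 (Solving the relaxation).** *Fix $\varepsilon$. For a GMM instance, a randomized algorithm finds a feasible point of (2) with $\mathbb E F\ge F^*/(1+\varepsilon)-\eta$, in time polynomial in $\Lambda$ and $1/\eta$.*

Together with Theorem IV.2 this yields Theorem II.1. It has three consequences for sequential sensing.

**Corollary V.2 (Sequential sensing).** *There is a universal $\alpha>0$ such that, in each case below, a randomized algorithm attains in expectation at least $\alpha$ times the optimal information, minus $\eta$.*

1. *One unit-power Info-Greedy step for a GMM signal in white noise. The expected time is polynomial in $1/\eta$ and the size of the current posterior.*
2. *One unit-power step in unit-variance noise, for any distribution supported in the ball $\|x\|_2\le\rho$ and accessible through independent samples. The expected time is polynomial in $n$, $\rho$ and $1/\eta$.*
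3. *All $m$ measurements of a Gaussian signal in colored noise, compared with the best adaptive policy that obeys the power limits on every run. The expected time is polynomial in $\Lambda$ and $1/\eta$.*

## VI. Limits of Approximation

Both results here use a scalar signal $x\sim\mathcal N(0,1)$ and the limits $|a_i|\le1$.

**Theorem VI.1 (Hardness).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized Turing machine, running in time polynomial in the input length and $1/\eta$, guarantees a feasible $A$ with $\mathbb E\,I(A)\ge\alpha\,\mathrm{OPT}-\eta$ for a fixed $\alpha>2/\pi$.*

**Theorem VI.2 (Info-Greedy Sensing in colored noise).** *For $m=3$, the ratio of the information of exact Info-Greedy Sensing to $\mathrm{OPT}$ can be arbitrarily small. This remains true if Info-Greedy Sensing receives any fixed multiple of the power.*

## VII. Conclusion

Information-maximizing design has a concave relaxation with a bounded gap, and for GMM signals the relaxation can be solved and rounded in polynomial time. Our constants are far too large for practical use, and the best ratio remains open. For non-Gaussian signals, we make no claim against the best adaptive policy.

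## Appendix A: General Bounds on Mutual Information

For any matrix $Z$ we have $\mathbb I[x;Zx+g]=\mathcal I(Z^\top Z)$. Thus $\mathcal I(\sum_iN_i)$ is the information of the conditionally independent observations $y_i=N_i^{1/2}x+g_i$. It follows that $\mathcal I$ is nondecreasing and subadditive. Also, adding independent noise increases differential entropy. For a positive integer $\kappa$, these facts give
$$I(A)\ge I(\sqrt\kappa A)/\kappa,\qquad I(A)\ge I(\sqrt\kappa A)-\tfrac m2\ln\kappa.\tag{3}$$

Conditioning on more of the other observations decreases the information in $y_i$. If a random set $S$ contains each index with probability at least $p$, the chain rule therefore gives the Shearer-type inequality
$$\mathbb E\,\mathcal I\Big(\sum_{i\in S}N_i\Big)\ge p\,\mathcal I\Big(\sum_iN_i\Big).\tag{4}$$

We use two bounds from [6]. The first is
$$\mathbb E\,\varphi_x(M/4)\le\mathcal I(M).\tag{5}$$
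To verify it, let $p(y|x)$ be the density of $y=M^{1/2}x+g$, and put $f(x,y)=\sqrt{p(y|x)}\big/\mathbb E_{x'}\sqrt{p(y|x')}$. A Gaussian integral shows that $\varphi_x(M/4)=-\ln\mathbb E[1/f\mid x]$, which is at most $\mathbb E[\ln f\mid x]$. For each $y$, $f(\cdot,y)$ is a probability density relative to the prior. Gibbs' inequality then gives $\mathbb E\ln f\le\mathcal I(M)$.

The second bound follows from the convexity of $\ell\mapsto\ln\mathbb E_{x'}e^{\ell(x')}$ and Jensen's inequality:
$$\mathrm{KL}(P\,\|\,\mathbb E_{x'}Q_{x'})\le-\ln\mathbb E_{x'}e^{-\mathrm{KL}(P\|Q_{x'})}.\tag{6}$$

**Lemma A.1 (Rare signals).** $R(M)\le1100\,\mathcal I(M)$ *for all* $M\succeq0$.

*Proof.* Write $I=\mathcal I(M)$ and $\psi_x=\varphi_x(M/4)$. By (5),
$$\mathbb E\big[1-e^{-\|x-x'\|_M^2/8}\big]\le\mathbb E\psi_x\le I.$$
This settles the case $I=0$. The bound $R\le1+1/e$ settles the case $I\ge1/e$. Otherwise put $L=\ln(1/I)$.

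Choose $x_0$ such that $r=\|x-x_0\|_M$ satisfies $\mathbb E[1-e^{-r^2/8}]\le I$. Since $1-e^{-t/8}\ge\min\{t,4\}/11$, we get $\mathbb E\min\{r^2,4\}\le11I$. In particular $\mathbb P[r>1]\le11I$ and $\mathbb P[r\ge2]\le11I/4$.

If $r\ge2$, splitting according to whether $\|x'-x_0\|_M\le1$ gives
$$e^{-\psi_x}\le e^{-r^2/32}+11e^{-L}.$$
Hence $\min\{r^2,L\}\le32(\psi_x+\ln12)$ on this event. Therefore
$$\mathbb E\min\{r^2,L\}\le(11+32+88\ln12)I\le262I.$$
The triangle inequality gives $T_L(M)\le4\cdot262I$, and $e^{-L}=I$. ∎

## Appendix B: Derivation for GMM Signals

*Proof of Lemma V.1.* We may take $\eta$ small and allow errors $O(\eta)$. Gaussian integration gives
$$e^{-\varphi_x(M)}=\sum_c\frac{\pi_c\exp\big(-\frac12(x-\mu_c)^\top M(I+\Sigma_cM)^{-1}(x-\mu_c)\big)}{\det(I+\Sigma_cM)^{1/2}}.$$
The feasible set of (2) lies in a ball of radius $2^{\mathrm{poly}(\Lambda)}$. It contains a ball of radius $2^{-\mathrm{poly}(\Lambda)}$, centered at a point where $K$ and the $M_j$ are small multiples of the identity.

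*Truncation.* For $x=\mu_c+\Sigma_c^{1/2}g$, keeping only the term $c$ gives
$$\varphi_x(M)\le\ln(1/\pi_c)+\tfrac12\ln\det(I+\Sigma_cM)+\tfrac12\|g\|_2^2.$$
Thus $\mathbb E\varphi_x(M)^2\le\mathrm{poly}(\Lambda)$ on the feasible set. Since $D_x\le\varphi_x(M)$, truncating $D_x$ at a suitable $H=\mathrm{poly}(\Lambda)/\eta$ changes its mean by at most $\eta$.

*Restricting $\theta$.* Let $0<|\theta|\le H$. Then $|\theta|\ge1$, so there is a power of two $t\ge1$ with $t\le|\theta|<2t$. Round the contribution of each block to $|\theta|$ up to a multiple of $\varepsilon t/J$. Let $\theta'_j$ be the largest integer whose contribution does not exceed that multiple. Then $\theta'\ge\theta$ and $|\theta'|\le(1+\varepsilon)|\theta|$.

The integer multipliers sum to at most $2J/\varepsilon+J$. For each $t$ they therefore take at most $(e(2/\varepsilon+2))^J$ values, which is polynomial in $m$ by (1). Define $D'_x$ by minimizing only over $0$ and the resulting vectors $\theta'$. As $\varphi_x$ is nondecreasing,
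$$\min\{D_x,H\}\le\min\{D'_x,H\}\le(1+\varepsilon)\min\{D_x,H\}.$$
Also restrict $L$ to a grid of step at most $\eta$ in $[1,\ln(1/\eta)]$, including the endpoints. Rounding $L$ down to the grid shows that $R$ increases by at most $\eta$.

*Sampling.* For $a\ge0$, Jensen's inequality gives
$$\varphi_x(M+aI)-\varphi_x(M)\le\tfrac a2e^{\varphi_x(M)}\,\mathbb E_{x'}\|x-x'\|_2^2.$$
So the Lipschitz constant of $\min\{D'_x,H\}$, as a function of the $M_j$, has mean at most $\exp(\mathrm{poly}(\Lambda,1/\eta))$. The same holds for the integrands of the $T_L$. All these integrands are polynomially bounded.

Apply Hoeffding's inequality on a net of cardinality $\exp(\mathrm{poly}(\Lambda,1/\eta))$, and Markov's inequality to the empirical Lipschitz constants. Polynomially many sampled pairs $(x,x')$ then approximate all these expectations uniformly within $\eta$, with failure probability at most $\eta/(H+1)$.

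The empirical objective is concave, bounded and explicit, with computable supergradients. The constraints can be separated using eigendecompositions. The ellipsoid method thus finds a feasible $\eta$-maximizer in polynomial time. Collecting the errors gives $\mathbb EF\ge F^*/(1+\varepsilon)-O(\eta)$. ∎

## Appendix C: Proofs

The first two proofs use the weights
$$\omega(\theta)=\prod_{j:\theta_j>0}e^{-m_j(\varepsilon\theta_j+b)/2}.$$
They satisfy $\omega(0)=1$. By (1) and the choice of $b$,
$$\sum_\theta\omega(\theta)=\prod_j\Big(1+\frac{e^{-bm_j/2}}{e^{\varepsilon m_j/2}-1}\Big)\le\exp\Big(e^{-b/2}\sum_j\frac2{\varepsilon m_j}\Big)\le e^\varepsilon.\tag{7}$$

*Proof of Lemma III.1.* Given a feasible $A$, set $K=AA^\top$. The singular value decomposition of $BA$ gives $A^\top\Sigma_w^{-1}A=\sum_i\lambda_i(K)v_iv_i^\top$. Let $M_j$ be the part of this sum belonging to block $j$. This is a feasible point of (2), and $I(A)=\mathcal I(M)$.

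Write $M_j=Y_j^\top Y_j$, where $Y_j$ has $m_j$ rows, and stack the $Y_j$ into $Y$. Let $P_x=\mathcal N(Yx,I)$. Let $Q_{\theta,x'}$ be Gaussian with mean $Yx'$ and independent coordinates, of variance $e^{\theta_j}$ in block $j$. Then
$$\mathrm{KL}(P_x\|Q_{\theta,x'})\le\tfrac12\|x-x'\|_{M(\theta)}^2+\tfrac12\sum_jm_j\theta_j.$$

Recall that $\mathcal I(M)\le\mathbb E\,\mathrm{KL}(P_x\|Q)$ for every probability measure $Q$. Given positive weights $\nu(\theta)$ of sum at most one, take $Q\ge\sum_\theta\nu(\theta)\,\mathbb E_{x'}Q_{\theta,x'}$. By (6),
$$\mathcal I(M)\le\mathbb E\min_\theta\Big\{\varphi_x(M(\theta))+\tfrac12\sum_jm_j\theta_j-\ln\nu(\theta)\Big\}.\tag{8}$$
Note that $\frac12\sum_jm_j\theta_j-\ln\omega(\theta)\le(1+\varepsilon)|\theta|$. The choice $\nu=e^{-\varepsilon}\omega$ therefore yields
$$\mathcal I(M)\le(1+\varepsilon)\mathbb ED_x+\varepsilon.\tag{9}$$

Next fix $L\ge1$. Take $\nu(0)=1-e^{-L}$ and $\nu(\theta)=e^{-L}\omega(\theta)$ for $\theta\ne0$. In (8), use the better of $\theta=0$ and the minimizer defining $D_x$. This gives
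$$\mathcal I(M)\le2e^{-L}+(1+\varepsilon)\mathbb ED_x+\mathbb E\min\{\varphi_x(M),L\}.$$

We claim that the last term is at most $2T_L(M)$. Fix $x$, and put $\xi=\|x-x'\|_M^2$ and $u=\mathbb P[\xi\ge L]$. If $u\ge1/2$, then $L\le2\mathbb E\min\{\xi,L\}$. Otherwise Jensen's inequality gives
$$\varphi_x(M)\le-\ln(1-u)+\tfrac12\mathbb E[\xi\mid\xi<L]\le2\mathbb E\min\{\xi,L\}.$$
This proves the claim. Minimizing over $L$ gives $\mathcal I(M)\le(1+\varepsilon)\mathbb ED_x+2R(M)$. Together with (9), we obtain $I(A)\le(1+\varepsilon)F$. ∎

*Proof of Lemma III.2.* The variable $\|Z_j\|_F^2$ has mean $\kappa_0\operatorname{tr}M_j$ and variance at most $2(\kappa_0\operatorname{tr}M_j)^2/m_j$. Chebyshev's inequality and (1) give
$$\mathbb P[\mathcal E^c]\le4\varepsilon^{-2}(\varepsilon^{-2}-1)^{-2}\le\varepsilon/2.$$

For fixed $v$, the variable $\|Zv\|_2^2$ has the law of $\kappa_0\sum_j\tau_j\|v\|_{M_j}^2$, where the $\tau_j\sim\chi^2_{m_j}/m_j$ are independent. Let $\vartheta_j$ be the least nonnegative integer with $e^{-\vartheta_j}\le\kappa_0\tau_j/4$. The Chernoff bound $\mathbb P[\tau_j\le u]\le(eu)^{m_j/2}$ gives
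$$\mathbb P[\vartheta_j=t]\le e^{-m_j(t+2b)/2}\qquad(t\ge1).$$
Hence $\mathbb P[\vartheta=\theta]\,e^{(1-\varepsilon)|\theta|}\le\omega(\theta)$ for every $\theta$.

Put $\psi_x=\varphi_x(Z^\top Z/4)$. Since $\varphi_x\ge0$, we have $\varphi_x(M(\theta))\ge(1-\varepsilon)(D_x-|\theta|)$. Exchanging the expectations over $Z$ and $x'$ and using (7),
$$\mathbb E_Ze^{-\psi_x}\le\mathbb E_\vartheta e^{-\varphi_x(M(\vartheta))}\le e^{\varepsilon-(1-\varepsilon)D_x}.$$
As $\mathbb P[\mathcal E]\ge e^{-\varepsilon}$, Jensen's inequality gives
$$\mathbb E_Z[\psi_x\mid\mathcal E]\ge(1-\varepsilon)D_x-2\varepsilon.\tag{10}$$
By (5) and $\mathbb ED_x\ge F-\varepsilon$, the first bound follows.

For the second bound, (7) gives $\mathbb P[\vartheta\ne0]\le e^\varepsilon-1\le2\varepsilon$. So for each fixed $v$,
$$\mathbb P\big[\|Zv\|_2^2\ge4\|v\|_M^2\mid\mathcal E\big]\ge3/4.\tag{11}$$
Since $\psi_x\ge\mathbb E_{x'}[1-e^{-\|Z(x-x')\|_2^2/8}]$, it follows that
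$$\mathbb E_Z[\psi_x\mid\mathcal E]\ge\tfrac34(1-e^{-\varphi_x(M)})\ge\tfrac34(1-e^{-D_x}).$$
Use this when $D_x\le1$, and (10) otherwise. In both cases the expectation is at least $D_x/3$. Hence $\mathbb E[\mathcal I(Z^\top Z)\mid\mathcal E]\ge\mathbb ED_x/3$.

It remains to treat $R$, and we may assume $R(M)>0$. Choose $L=1$ if $T_1(M)\ge1/e$, and otherwise choose $L>1$ with $T_L(M)=e^{-L}$. In both cases $\min\{e^{-L},T_L(M)\}\ge R(M)/4$. By monotonicity in $L$, every $N\succeq0$ satisfies $R(N)\ge\min\{e^{-L},T_L(N)\}$.

Let $\zeta\in[0,1]$ be the fraction of $T_L(M)$ contributed by differences $v=x-x'$ that satisfy the inequality in (11). Then $T_L(Z^\top Z)\ge\zeta T_L(M)$ and $\mathbb E[\zeta\mid\mathcal E]\ge3/4$. By Lemma A.1,
$$1100\,\mathbb E[\mathcal I(Z^\top Z)\mid\mathcal E]\ge\tfrac3{16}R(M).$$
Since $F\le\mathbb ED_x+2R(M)$ and $3+2200\cdot16/3<12000$, the second bound follows. ∎

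*Proof of Lemma IV.1.* We use the following result of [8]. Let $X\ne0$ have $N$ columns and let $0<\beta<1$. In polynomial time one can select at least $\lfloor\beta^2\|X\|_F^2/\|X\|^2\rfloor$ columns whose Gram matrix has least eigenvalue at least $(1-\beta)^2\|X\|_F^2/N$.

*Step 1: one level.* Suppose $\lambda_1(K)\le p$ and $\sum_i\lambda_i(K)=\ell p$, for some $p>0$ and a positive integer $\ell$. Let $k$ be the largest integer with $d(k)\le\ell$. Then $1\le k\le\ell$ and $(1+\varepsilon)k<\ell+1$. We construct $K'$ with the same diagonal as $K$ and with $\lambda_k(K')\ge\varepsilon^2p/60$.

If $\lambda_\ell(K)\ge p/2$, take $K'=K$. Otherwise at most $\ell-1$ eigenvalues exceed $p/2$, so
$$\sum_i\min\{\lambda_i(K),p/2\}\ge(\ell+1)p/2.\tag{12}$$

Write $K=\Delta\Gamma\Delta$, with $\Delta$ diagonal and $\Gamma$ a correlation matrix. Let $\sigma$ be the sign vector of a sample from $\mathcal N(0,(\Gamma+I)/2)$. As in [7], the arcsine formula and the Schur product theorem give $\mathbb E\sigma\sigma^\top\succeq(\Gamma+I)/\pi$.

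For $N=20m^2$ independent copies, the empirical second moment has mean squared Frobenius error at most $1/20$. With probability at least $1/2$ it therefore dominates $\Gamma/\pi$. Resample until it does. The vectors $w_t=\Delta\sigma_t$ then satisfy
$$\operatorname{diag}(w_tw_t^\top)=\operatorname{diag}K,\qquad\widehat K:=\frac1N\sum_tw_tw_t^\top\succeq K/\pi.$$

Let $p'=p/(2\pi)$. Choose a symmetric contraction $G$ such that $GB\widehat KBG$ equals $B\widehat KB$ with its eigenvalues truncated at $p'$. Let $X$ have columns $GBw_t/\sqrt N$. Then $\|X\|^2\le p'$, and (12) gives $\|X\|_F^2\ge(\ell+1)p'$.

Apply [8] with $\beta^2=1/(1+\varepsilon)$ to obtain a set $S$ of $k$ columns. Put $K'=\frac1k\sum_{t\in S}w_tw_t^\top$. It has the required diagonal. Since $G$ is a contraction and $1-\beta\ge\varepsilon/3$,
$$\lambda_k(K')\ge\frac Nk\cdot\frac{\varepsilon^2}9\cdot\frac{(\ell+1)p'}N\ge\frac{\varepsilon^2p}{60}.$$

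*Step 2: all levels.* Let $\lambda=(\lambda_i(K))_i$. Increase $s_1$ until the sums of $s$ and $\lambda$ agree. The resulting vector majorizes $\lambda$. By the Hardy–Littlewood–Pólya theorem, which is constructive, there is a doubly stochastic $\Pi$ with $\lambda\ge\Pi s$ entrywise for the original $s$.

Consider the at most $m$ integers $t$ for which some $s_i$ lies in $[2^t,2^{t+1})$. Let $f_t$ be the indicator vector of $\{i:s_i\ge2^t\}$, and let $\ell_t$ be its sum. Then $s\ge\sum_t2^{t-1}f_t$.

Write $BKB=\sum_i\lambda_iu_iu_i^\top$, and define $K_t$ by
$$BK_tB=2^{t-1}\sum_i(\Pi f_t)_i\,u_iu_i^\top.$$
Then $\sum_tK_t\preceq K$. Each $K_t$ satisfies the hypothesis of Step 1 with $p=2^{t-1}$ and $\ell=\ell_t$. Let $K'$ be the sum of the resulting matrices $K'_t$, so that $\operatorname{diag}K'\le\operatorname{diag}K$.

If $s_{d(k)}\in[2^t,2^{t+1})$, then $d(k)\le\ell_t$. Hence
$$\lambda_k(K')\ge\lambda_k(K'_t)\ge\varepsilon^22^{t-1}/60\ge\varepsilon^2s_{d(k)}/240.\qquad∎$$

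*Proof of Theorem IV.2.* We first check that Lemma IV.1 applies. The first $j$ blocks of $Z$ have rank at most $n_j$. The Eckart–Young theorem, the event $\mathcal E$ and (2) give
$$\sum_{i>n_j}z_i\le\sum_{l>j}\|Z_l\|_F^2\le\kappa_1\sum_{i>n_j}\lambda_i(K)\qquad(0\le j\le J).$$
The map $d$ is strictly increasing, so the case $j=0$ gives $\sum_ls_l\le\sum_l\lambda_l(K)$. If $n_{j-1}<i\le n_j$, then $d(i+1)>n_j$. Therefore
$$\sum_{l>i}s_l\le\frac1{\kappa_1}\sum_{l>n_j}z_l\le\sum_{l>i}\lambda_l(K).$$

The lemma now gives $\kappa\lambda_k(K')\ge z_{d(d(k))}$. Since $i_k\ge\lfloor qk\rfloor\ge d(d(k))$, we have $\kappa\lambda_k(K')\ge z_{i_k}$.

The indices $i_k$ are distinct, so $VV^\top\preceq I$ and $AA^\top\preceq K'$. Thus $A$ is feasible. Moreover,
$$\kappa A^\top\Sigma_w^{-1}A\succeq\sum_kz_{i_k}v_{i_k}v_{i_k}^\top.$$

An index $i\ge1$ is selected with probability $1/q$ times the length of $[i,i+1)\cap[q,\infty)$. This is at least $(2-q)/q\ge1-4\varepsilon$. By (4),
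$$\mathbb E\,I(\sqrt\kappa A)\ge(1-4\varepsilon)\,\mathbb E[\mathcal I(Z^\top Z)\mid\mathcal E].$$
Lemma III.2 gives the stated bound. The bounds on $\mathrm{OPT}$ follow from (3) and Lemma III.1. ∎

*Proof of Theorem II.1.* Take $\varepsilon=\delta/10$, and replace $\eta$ by $\min\{\eta,\varepsilon\}$. Lemmas III.1 and V.1 give a feasible point of (2) with $\mathbb EF\ge(1-2\varepsilon)\mathrm{OPT}-\eta$. Run Algorithm 1 on it. By Theorem IV.2,
$$\mathbb E\,I(\sqrt\kappa A)\ge\max\{(1-7\varepsilon)\mathrm{OPT}-4\varepsilon,\ \mathrm{OPT}/25000-\eta\}.$$
This proves part 2. Parts 1 and 3 follow from (3). ∎

*Proof of Corollary V.2.* The posterior of a GMM is a GMM with the same number of components. Part 1 is therefore Theorem II.1 with $m=1$.

For part 2, apply that theorem to the empirical distribution of $N$ samples. We bound the resulting error by the coupling argument of [12]. Let $u,u'$ take values in $[-\rho,\rho]$. The log-density of $u'+g$ has derivative at most $|y|+\rho$ in magnitude at $y$, and likewise for $u+g$. By Gibbs' inequality, the entropies of $u+g$ and $u'+g$ differ by at most $(2\rho+1)W_1(u,u')$, where $W_1$ is the Wasserstein distance.

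In turn, $W_1$ is at most $2\rho$ times the largest difference of the distribution functions. By the Vapnik–Chervonenkis inequality for halfspaces, $N=\mathrm{poly}(n,\rho,1/\eta)$ samples make the expected error in the information at most $\eta$, uniformly over $\|a\|_2\le1$. Rescaling $\eta$ proves part 2.

For part 3, the likelihood of an adaptive run is proportional to $\exp(-\|B(y-Ax)\|_2^2/2)$, where $A$ is the realized matrix. For $x\sim\mathcal N(\mu,\Sigma)$, the posterior is Gaussian with covariance determined by $A$. The information of the policy is therefore $\frac12\mathbb E\ln\det(I+\Sigma A^\top\Sigma_w^{-1}A)\le\mathrm{OPT}$. ∎

*Proof of Theorem VI.1.* By [11], it is NP-hard to approximate $q^*=\max_{a\in\{\pm1\}^m}a^\top Qa$, for $Q\succeq0$, within any fixed ratio above $2/\pi$.

Fix a small rational $\xi>0$ and scale $Q$ so that $\operatorname{tr}Q=\xi/m$. Then $\xi/m\le q^*\le\xi$. Set $\Sigma_w^{-1}=Q+(\xi/m)^2I$ and $\eta=\xi^2/m$. Uniformly on $[-1,1]^m$,
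$$2I(a)=\ln(1+a^\top\Sigma_w^{-1}a)=a^\top Qa+O(\xi)\,q^*.$$
An algorithm with ratio $\alpha$ thus returns $a$ with $\mathbb E\,a^\top Qa\ge(\alpha-O(\xi))q^*$. By convexity, the coordinates of $a$ can be moved to $\pm1$ one at a time without loss. The value never exceeds $q^*$, so repetition attains $(\alpha-O(\xi))q^*$ with high probability. For small $\xi$, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

*Proof of Theorem VI.2.* For $\gamma>0$, take $\Sigma_w^{-1}=\Phi^\top\Phi$ with
$$\Phi=\begin{pmatrix}\gamma&0&0\\-\gamma&\gamma&0\\1&1&\gamma\end{pmatrix}.$$
Since $\Phi$ is lower triangular and whitens the noise, the first $i$ measurements carry $\frac12\ln\big(1+\sum_{l\le i}(\Phi a)_l^2\big)$ nats.

With power $P$ per measurement, the greedy choices are $a_1=\pm\sqrt P$, $a_2=-a_1$ and $a_3=\pm\sqrt P$. They yield $\frac12\ln(1+6P\gamma^2)$ nats. The unit-power design $a=(1,1,1)^\top$ yields at least $\frac12\ln5$. Letting $\gamma\to0$ completes the proof. ∎
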